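# Nonlinear Structural Design via Internal Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which force–displacement laws can be obtained from a given volume of one linearly elastic solid, when the designer may use voids and frictionless unilateral contacts. The setting is small-strain elasticity in dimension $d\ge2$, either in a box driven through finitely many boundary modes or in a periodicity cell. Arbitrarily fine geometries and their limits are allowed. We prove that an energy function $W$ is attainable if and only if $\sqrt W$ is convex and all tangent stiffness matrices of $W$ are dominated by one stiffness matrix attainable, without contacts, from the same volume. Nonnegative contact gaps add the condition $W(0)=0$, and zero gaps add homogeneity. For periodic materials the dominating matrix can be taken to be that of a sequential laminate, which gives an explicit nonlinear G-closure. For an isotropic solid, $d=2,3$ and a piecewise quadratic $W$, the least solid fraction is given by a Semidefinite program.

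## 1 Design of responses: general setting

In the Structural Design model of Ben-Tal and Nemirovski [3], the Shape designer may use any positive semidefinite rigidity tensor, and its trace serves as a proxy for weight. The model also admits obstacles, which make the response nonlinear, but they are part of the data. We ask what happens when the weight is the true volume of solid and obstacles between parts of the construction are themselves designed. Which responses can then be built, and how much does each of them weigh?

Let $d\ge2$, let $\mathbf S^d$ be the space of symmetric $d\times d$ matrices, and let $e(u)$ be the symmetric gradient of $u$. We write $|x|_A^2=x\cdot Ax$. The solid has a fixed positive definite, possibly anisotropic, rigidity tensor $C_0$. The construction is driven by a vector $\xi\in\mathbf R^k$, and we treat two cases at once.

**Design of a structure.** Here $\Omega$ is an open box with rational vertices, and $\Gamma\subset\partial\Omega$ is a nonempty finite union of rational $(d-1)$-dimensional boxes. The displacement $U_\xi=\sum_j\xi_jU_j$, with $U_j\in H^1(\Omega;\mathbf R^d)$, is prescribed on $\Gamma$, and the remaining boundary is free. We assume that for $\xi\ne0$ the field $U_\xi$ is not a rigid motion on $\Gamma$. We set $e_\xi=e(U_\xi)$ and $V=\{u\in H^1(\Omega;\mathbf R^d):u|_\Gamma=0\}$.

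**Design of a material.** Here $\Omega$ is the torus $\mathbf T=\mathbf R^d/\mathbf Z^d$, and $\xi\in\mathbf S^d$ is the mean strain. We set $e_\xi=\xi$ and $V=H^1(\mathbf T;\mathbf R^d)$.

**Designs.** In both cases a *design* is a triple $(\omega,J,g)$ as follows.

**D.1.** The solid $\omega$ is a union of cubes ("voxels") of a grid of mesh $1/n$ compatible with $\Omega$ and $\Gamma$. The integer $n$ is arbitrary.

**D.2.** The set of cracks $J$ is a union of faces separating solid voxels. The *gap* $g$ is a bounded measurable function on $J$. Negative values of $g$ model interference fits.

**D.3.** A field $u$ is *admissible* if it is $H^1$ in every solid voxel, vanishes on $\Gamma$, has no jump across faces between solid voxels outside $J$, and satisfies the non-penetration condition
$$(u^+-u^-)\cdot\mathbf n+g\ge0\quad\text{on }J,$$
where the normal $\mathbf n$ points to the $+$ side. We require that an admissible field exists.

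The *energy function* of the design is twice its stored energy:
$$W(\xi)=\inf\Big\{\int_\omega|e_\xi+e(u)|^2_{C_0}:\ u\text{ admissible}\Big\}.\tag{1}$$
Here $e(u)$ is computed voxel by voxel. The force–displacement (or stress–strain) law is $\xi\mapsto\frac12\nabla W(\xi)$. If $J=\emptyset$, then $W(\xi)=|\xi|^2_{K(\omega)}$, where $K(\omega)$ is the usual stiffness matrix.

A finite function is *attainable with volume* $v$ if it is a pointwise limit of energy functions of designs with $\limsup|\omega_n|\le v$. We denote by $\mathcal K_v$ the set of limits of matrices $K(\omega_n)$ with $\limsup|\omega_n|\le v$. This set belongs to classical, obstacle-free design.

**Theorem 1.1** *In either case, a function $W:\mathbf R^k\to[0,\infty)$ is attainable with volume $v>0$ if and only if*

*(a) $\sqrt W$ is convex, and*

*(b) $|\xi|_K^2-W(\xi)$ is convex for some $K\in\mathcal K_v$.*

*It is attainable by designs with $g\ge0$ if and only if, in addition, $W(0)=0$. It is attainable by designs with $g=0$ if and only if, in addition, $W(t\xi)=t^2W(\xi)$ for $t\ge0$.*

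For materials, (b) can be made explicit. Write $a\odot b=\frac12(a\otimes b+b\otimes a)$. For a unit vector $n$ and a nonnegative measure $\nu$ on the unit sphere, of total mass $|\nu|$, define tensors $F(n)$, $F_\nu$, $C_\nu$ by
$$|\xi|^2_{F(n)}=\min_a|\xi+a\odot n|^2_{C_0},\qquad F_\nu=\int F\,d\nu,\qquad |\xi|^2_{C_\nu}=\min_\eta\big\{|\xi-\eta|^2_{C_0}+|\eta|^2_{F_\nu}\big\}.\tag{2}$$

**Theorem 1.2** *For materials with solid fraction $v=\theta\in(0,1)$, condition (b) holds if and only if $|\xi|^2_{C_\nu}-W(\xi)$ is convex for some $\nu$ with $|\nu|\le\theta/(1-\theta)$.*

**Earlier work.** The closest results concern linear materials. The $C_\nu$ are the sequential laminates of Francfort and Murat [6], shown to be the stiffest mixtures by Avellaneda [2]. Such energy bounds are imposed on free material design in [14]. The set of all tensors of solid–void mixtures was partly described in [10, 11], and its completion is Problem 8 in [9]. Bogdan [4] recently completed it for an isotropic solid and $d=2,3$: it consists of the tensors lying below a sequential laminate. This is the condition that Theorem 1.2 gives for quadratic $W$. We do not use the result of [4]. With no bound on stiffness or weight, linear responses were characterized in [5, 8, 12]. That unilateral cracks homogenize to a nonlinear convex law is classical [13]. We know of no earlier characterization of the laws so obtained.

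We borrow rank-one ("pentamode") materials and their superposition from [12], and the use of thin walls to select stresses from [10, 11]. Our walls act differently from a homogeneous wall material. They contain arbitrarily many interlaced networks, each of which transmits one prescribed stress *field* throughout the body. Contacts restrict the sign of each network's amplitude, and a common self-stress couples the amplitudes.

Section 2 proves necessity and reduces sufficiency to a finite family of inequalities. Section 3 prepares the linear materials we need. Section 4 contains the construction and completes Theorem 1.1. Section 5 proves Theorem 1.2 and gives examples, and Section 6 treats the computation of the least weight.

## 2 From designs to laws

**Notation and conventions.** Inequalities between tensors are understood in the sense of quadratic forms, and $A^\dagger$ is the pseudoinverse. Finite convex functions that converge on a dense set converge locally uniformly. Hence, by a diagonal argument, a limit of functions attainable with volumes $v+o(1)$ is attainable with volume $v$. The same holds within each class of gaps.

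**Proposition 2.1** *The conditions of Theorem 1.1 are necessary.*

**Proof.** For a design, $\sqrt W$ is the infimum, over a convex set of fields $u$, of a function jointly convex in $(\xi,u)$. This gives (a).

If $u$ is admissible and $u'$ is admissible for the crack-free design $\omega$, then $u\pm u'$ are admissible. The parallelogram identity therefore gives
$$W(\xi+\eta)+W(\xi-\eta)\le2W(\xi)+2|\eta|^2_{K(\omega)},$$
so $|\xi|^2_{K(\omega)}-W$ is convex. If $g\ge0$, then $u=0$ is admissible and $W(0)=0$. If $g=0$, the admissible set is a cone and $W$ is homogeneous. The matrices $K(\omega)$ are uniformly bounded, so all these properties pass to limits. ■

**Proposition 2.2** *Let $K>0$, let $\sqrt W$ be convex, and let $|\xi|_K^2-W$ be strongly convex. Then $W$ is a pointwise limit of functions*
$$P(\xi)=\max_{c\in\mathbf R^N_+}\Big\{2\sum_ac_a(f_a\cdot\xi-r_a)-\Big|\sum_ac_af_a\Big|^2_{K^{-1}}-\Big(\sum_ac_a\Big)^2\Big\},\tag{3}$$
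*with $f_a\in\mathbf R^k$, $r_a\in\mathbf R$. One can take all $r_a\ge0$ if $W(0)=0$, and all $r_a=0$ if $W$ is homogeneous.*

**Proof.** The function $\psi(\eta)=\sup_\xi\{W(\xi)-|\xi-\eta|_K^2\}$ is finite, and
$$W(\xi)=\min_\eta\{|\xi-\eta|_K^2+\psi(\eta)\}.\tag{4}$$
Indeed, "$\le$" follows from the definition of $\psi$. Equality holds when $2K\eta$ is a subgradient of $|\cdot|_K^2-W$ at $\xi$.

Let $\ell_1,\ell_2,\dots$ be affine functions supporting $\sqrt W$ at the rational points, so that $W=\sup_a(\ell_a)_+^2$. By strong convexity, $W$ is bounded by $|\xi|^2_{K'}$ plus an affine function, for some $K'<K$. Hence $\beta_a=|\nabla\ell_a|_{K^{-1}}<1$, and
$$\sup_\xi\{\ell_a(\xi)_+^2-|\xi-\eta|_K^2\}=\sup_{t\ge0}\{(\ell_a(\eta)+\beta_at)_+^2-t^2\}=\frac{\ell_a(\eta)_+^2}{1-\beta_a^2}.$$
Thus $\psi(\eta)=\sup_a(f_a\cdot\eta-r_a)_+^2$, where $f_a\cdot\eta-r_a=\ell_a(\eta)/\sqrt{1-\beta_a^2}$. If $W(0)=0$, then $\ell_a(0)\le0$. If $W$ is homogeneous, then $\ell_a(0)=0$.

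Replace $\psi$ in (4) by
$$\psi_N(\eta)=\max_{a\le N}(f_a\cdot\eta-r_a)_+^2=\max_{c\in\mathbf R^N_+}\Big\{2\sum_ac_a(f_a\cdot\eta-r_a)-\Big(\sum_ac_a\Big)^2\Big\}.$$
The minimizers satisfy $|\xi-\eta|_K^2\le W(\xi)$, so by Dini's theorem the minima tend to $W(\xi)$. For fixed $N$ the problem is convex–concave and coercive in both $\eta$ and $c$. Exchanging minimum and maximum gives (3). ■

## 3 Linear building blocks

A *foam* is a crack-free periodic design whose void consists of pairwise disjoint closed boxes in the open unit cube. The solid part of the cube is a connected Lipschitz domain. By Korn's inequality, a field on it extends into the holes with
$$\|e(u)\|_{L^2(\rm cube)}\le{\rm const}\cdot\|e(u)\|_{L^2(\rm solid)}\tag{5}$$
(subtract a rigid motion, extend, and add the motion back). This estimate is scale invariant. It also shows that the tensor $E=K(\omega)$ of a foam is positive definite.

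A tensor $A\ge0$ is *realizable with density* $\theta\le1$ if for every $\epsilon>0$ some foam of solid fraction at most $\theta+\epsilon$ satisfies
$$(1-\epsilon)A\le E\le A+\epsilon I.\tag{6}$$
This forces $A\le C_0$. The tensors $C_0$ and $0$ are realizable, with densities $1$ and $0$.

A *realizable field* $A(x)$ on $\Omega$ takes finitely many realizable values and is locally constant outside a closed null set. Its *mass* is the integral of the corresponding densities. Let $J\subset\Omega$ be a finite union of disjoint closed $(d-1)$-cubes, parallel to a coordinate hyperplane, with rational vertices and side less than 1. Let $(\Omega,J,g)$ be a design. We define the energy function of $(A,J,g)$ by (1), with $\omega=\Omega$ and $A(x)$ in place of $C_0$. For $J=\emptyset$ we write it as $|\xi|^2_{K_A}$.

The following is a form of the standard homogenization theorem.

**Proposition 3.1** *If $A$ has mass $m$, the energy function of $(A,J,g)$ is attainable with volume $m$, by designs with the same $J$ and $g$. In the material case, $K_A$ is realizable with density $m$.*

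**Proof.** Replace each value of $A$ by a foam tensor satisfying (6), and call the resulting field $E(x)$. Its energy function lies between those of $(1-\epsilon)A$ and $A+\epsilon I$. Both tend to that of $A$ as $\epsilon\to0$, the second by an exchange of two infima. So it suffices to treat $E(x)$.

Take grids of mesh $1/n$ compatible with $\Omega,\Gamma,J$. Put into each voxel a scaled copy of the foam assigned to its center. This gives designs $(\omega_n,J,g)$ whose volumes tend to the integral of the foams' solid fractions.

Consider a cube $B$, disjoint from $J$, on which one foam is assigned. Let $\phi\in C_c^\infty(B;[0,1])$ and $\eta\in\mathbf S^d$. Let $u_\eta$ be the periodic minimizer of the foam for mean strain $\eta$, extended into the holes, and let $\sigma_\eta$ be its stress. This stress vanishes in the holes, is divergence free and has mean $E\eta$.

*Upper bound.* Given an admissible $u$, approximate $e_\xi+e(u)$ in $L^2$ by a finite sum $\sum\phi\eta$ over disjoint such cubes. The fields $u+n^{-1}\sum\phi\,u_\eta(nx)$ have the same traces as $u$. Up to the approximation error, their energies tend to $\sum\int\phi^2|\eta|_E^2$.

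*Lower bound.* Let $u_n$ be admissible fields of bounded energy, and extend them by (5). The cracks do not disconnect the domain. So Korn's inequality on the voxels of one fixed grid, with the usual compactness argument, bounds $u_n$ in $H^1$ of these voxels (modulo constants on the torus). A subsequence converges weakly to an admissible $u$. Integration by parts and Rellich's theorem give
$$\int_{\omega_n}\phi|e_\xi+e(u_n)|^2_{C_0}\ge\int\phi\big[2\sigma_\eta(nx)\cdot(e_\xi+e(u_n))-|\sigma_\eta(nx)|^2_{C_0^{-1}}\big]\to\int\phi\big[2E\eta\cdot(e_\xi+e(u))-|\eta|_E^2\big].$$
Sum over disjoint cubes, let $\phi\uparrow1$, and let the piecewise constant $\eta$ approach $e_\xi+e(u)$.

For the last claim, note that the $\omega_n$ are then foams and $K(\omega_n)\to K_E>0$. Hence $K(\omega_n)\ge(1-\epsilon)K_E\ge(1-\epsilon)^2K_A$ for large $n$. ■

**Proposition 3.2** *Each of the following subspaces of $\mathbf S^d$ is the range of a realizable tensor:*

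*(i) ${\rm span}\{t_i\otimes t_i:i\le p\}$, for linearly independent rational vectors $t_1,\dots,t_p$;*

*(ii) $\mathbf R\tau$, for a rational $\tau\in\mathbf S^d$.*

**Proof.** Layer two realizable tensors $A_1,A_2$ in equal proportions, with a rational normal $n$. The result is realizable by Proposition 3.1, and its quadratic form is
$$\min_a\tfrac12\big(|\xi+a\odot n|^2_{A_1}+|\xi-a\odot n|^2_{A_2}\big).$$
The orthogonal complement of its kernel is
$$\{\tfrac12(\sigma_1+\sigma_2):\ \sigma_j\in{\rm range}\,A_j,\ \sigma_1n=\sigma_2n\}.\tag{7}$$

(i) Complete the $t_i$ to a rational basis, let $n_i$ be the dual basis, and use the coordinates $\sigma^{ij}=n_i\cdot\sigma n_j$. Start from $C_0$, whose range is $\mathbf S^d$. By (7), layering with void in direction $n_j$ removes from a coordinate subspace all coordinates $\sigma^{ij}$, $i=1,\dots,d$. Doing this for $j=2,\dots,d$ settles the case $p=1$. Layering in direction $n_j$ with a tensor of range $\mathbf R\,t_j\otimes t_j$ removes only the $\sigma^{ij}$ with $i\ne j$. Use the second operation for $j\le p$ and the first for $j>p$.

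(ii) Let $\tau\ne0$, and choose a rational $n$ with $n\cdot\tau n\neq0$. Put
$$\sigma_1=\frac{\tau n\otimes\tau n}{n\cdot\tau n},\qquad\sigma_2=2\tau-\sigma_1 .$$
Then $\sigma_1n=\sigma_2n=\tau n$. Diagonalizing $\sigma_2-\sigma_1$ over the rationals, we get $\sigma_2=\sum_{i\le p}\alpha_it_i\otimes t_i$ with independent $t_i$, where $t_1=\tau n$ and $t_i\perp n$ for $i>1$.

For $i=2,\dots,p$ in turn, replace $(t_1,t_i)$ by $(t_1+\epsilon\alpha_it_i,\ t_i-\epsilon\alpha_1t_1)$ and divide $\alpha_1,\alpha_i$ by $1+\epsilon^2\alpha_1\alpha_i$. Here $\epsilon\ne0$ is small and rational. This preserves $\sigma_2$ and the independence, and at the end all $t_i\cdot n\ne0$. The map $\sigma\mapsto\sigma n$ is now injective on ${\rm span}\{t_i\otimes t_i\}$. By (7), layering this range with $\mathbf R\sigma_1$ in direction $n$ gives $\mathbf R\tau$. ■

## 4 From laws to designs

The main step is the following.

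**Proposition 4.1** *Let $A$ be a realizable field of mass $m$ with positive definite values, and let $K=K_A$. Then every function (3) is attainable with volume $m$. The gaps can be taken nonnegative if all $r_a\ge0$, and zero if all $r_a=0$.*

Note that $K>0$, since $e(V)$ is closed in $L^2$ and contains no $e_\xi$ with $\xi\neq0$. For a structure, we change the origin and the unit of length rationally, so that $\overline\Omega\subset(0,1)^d\subset\mathbf T$.

**Proof.** There are two small parameters $\delta$ and $h$, both reciprocals of integers. We let first $h\to0$ and then $\delta\to0$.

**Step 1. Target stresses.** Put
$$\mathcal S=\Big\{\sigma\in L^2(\Omega;\mathbf S^d):\int\sigma\cdot e(u)=0\ \ \forall u\in V\Big\},\qquad\|\sigma\|^2=\int|\sigma|^2_{A^{-1}},$$
and define the force $f(\sigma)\in\mathbf R^k$ by $f(\sigma)\cdot\xi=\int\sigma\cdot e_\xi$.

Let $\sigma_\zeta\in\mathcal S$ be the equilibrium stress of the field $A$ driven by $\zeta\in\mathbf R^k$. It satisfies $f(\sigma_\zeta)=K\zeta$ and $\|\sigma_\zeta\|^2=|\zeta|_K^2$. In the inner product of $\|\cdot\|$, it is orthogonal to every $Z\in\mathcal S$ with $f(Z)=0$. The space $\mathcal S$ is infinite-dimensional, as it contains the stresses of all compactly supported Airy functions in the variables $x_1,x_2$. So we can fix such a $Z$ with $\|Z\|=1$.

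Set $\Phi_a=\sigma_{K^{-1}f_a}+Z$ and $\Phi(c)=\sum_ac_a\Phi_a$. We use the same notation for other linear combinations. Then
$$P(\xi)=\max_{c\ge0}\big\{2f(\Phi(c))\cdot\xi-2r\cdot c-\|\Phi(c)\|^2\big\},\qquad\|\Phi(c)\|\ge\sum_ac_a .\tag{8}$$
We shall build a body which, in the limit, supports only the stresses $\Phi(c)$ with $c\ge0$.

**Step 2. Decomposing the stresses along lines.** For a structure, let $I$ be the box formed by the closed cubes of the $\delta$-grid that lie in $\Omega$. Let $\Omega'$ be an open box with $I\subset\Omega'$ and $\overline{\Omega'}\subset\Omega$. For a material, let $I=\Omega'=\mathbf T$.

We claim that there are $\Phi_a^\delta\in\mathcal S$ with $\|\Phi^\delta_a-\Phi_a\|\le\delta$ and
$$\Phi_a^\delta=\sum_{i=1}^Ms_{ai}(x)\,t_i\otimes t_i\quad\text{on }\Omega',\tag{9}$$
where:

- the $t_i$ are pairwise nonparallel integer vectors, and $t_1,\dots,t_d$ are the coordinate vectors;
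- $s_{ai}$ is a function on $\mathbf T$, invariant along $t_i$, with finitely many values, all rational and nonzero, and locally constant outside a closed null set;
- $s_{a1}=-1$ for all $a$ on an open circular cylinder $T$ that is parallel to $t_1$ and meets the interior of $I$.

Call the right-hand side of (9) a *line field*. It is divergence free on $\mathbf T$.

Line fields approximate all divergence-free fields on $\mathbf T$. Indeed, the Fourier coefficient of such a field at frequency $\kappa$ annihilates $\kappa$. It is therefore a combination of matrices $t\otimes t$ with integer $t\perp\kappa$, and the mode is invariant along these $t$. Truncate the Fourier series, and use a common list of directions for all $a$. Then round the coefficient functions to nonzero rationals, and reset $s_{a1}$ on a thin cylinder. This proves the claim for materials.

For a structure, suppose $z\in L^2(\Omega;\mathbf S^d)$ is orthogonal to all periodic divergence-free fields. Its extension by zero equals $e(u)$ with $u$ periodic. Outside $\Omega$ this $u$ is constant, so $z\in e(H_0^1(\Omega))$ and $z\perp\mathcal S$. Thus $\Phi_a$ can be approximated in $L^2(\Omega)$ by a line field $\Lambda$.

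Fix $\phi\in C_c^\infty(\Omega)$ equal to 1 on $\Omega'$, and put $\sigma=\Phi_a+\phi(\Lambda-\Phi_a)$. For $u\in V$ and every rigid motion $\varrho$,
$$\int\sigma\cdot e(u)=-\int(\Lambda-\Phi_a)\cdot\big(\nabla\phi\odot(u-\varrho)\big).$$
By Korn's inequality on the connected shell $\Omega\setminus\overline{\Omega'}$, this is at most ${\rm const}\cdot\|\Lambda-\Phi_a\|\,\|e(u)\|_{L^2(\rm shell)}$, with a constant independent of $\Lambda$. By the Riesz theorem, a small correction supported in the shell brings $\sigma$ into $\mathcal S$. The claim follows.

**Step 3. Networks of rods.** We choose closed lines $L_{ai}\subset\mathbf T$ of direction $t_i$, treating $a=1,\dots,N$ in turn. The lines $L_{a1},\dots,L_{ad}$ pass through one rational point $y_a$. Each $L_{ai}$ with $i>d$ passes through some point of $L_{a1}$.

We require that parallel lines be disjoint, that $y_a$ lie only on its own $d$ coordinate lines, and that every other point lie on at most two lines. This can be arranged because nonparallel closed lines meet in finitely many points. So the requirements exclude only a finite union of lines when we choose $y_a$, and only finitely many points of $L_{a1}$ when we choose $L_{ai}$.

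Take a rational point of $L_{a1}$ that lies on no other line. Let $Q_a$ be the cube centered there with a small rational side $b$, so that the closed cubes are disjoint and $\overline{Q_a}$ meets only the line $L_{a1}$. Let $J_a$ be the concentric closed $(d-1)$-cube of side $b/2$ normal to $t_1$.

The *rod* $R_{ai}$ is the closed $\rho$-neighborhood of $L_{ai}$, and *network* $a$ is $\bigcup_iR_{ai}$. By compactness we can take $\rho<b/4$ so small that $Q_a$ meets only the rod $R_{a1}$, and rods have a common point only if their axes do. Thus:

**(R)** The rods through any point have linearly independent directions. Either they all belong to one network, or there are exactly two of them.

Let $\chi_{ai}$ be the indicator of $R_{ai}$ divided by $|R_{ai}|$, and put
$$\tau_a^h(x)=\sum_is_{ai}(x)\,\chi_{ai}(x/h)\,t_i\otimes t_i .$$
These fields are divergence free, and their values lie in a finite set independent of $h$. They converge weakly to $\Phi_a^\delta$ on $\Omega'$.

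For Proposition 3.2 we need each value of $\tau_a^h$ to be a multiple of a rational matrix, and the factors $|R_{ai}|$ may be irrational. We therefore multiply each $s_{ai}$, $i>1$, by a constant arbitrarily close to 1, so that $s_{ai}|R_{a1}|/|R_{ai}|$ becomes rational-valued. The rods depend only on the directions, and Step 2 tolerates such a change, so all other properties persist.

**Step 4. The wall and its contacts.** Let $G$ and $G'$ be the open $w$- and $2w$-neighborhoods, in the maximum norm, of the union of the boundaries of the $\delta$-cubes in $I$. The *wall* $G$ is connected. The components of $\Omega\setminus\overline G$ are cubes and, for a structure, one outer shell.

Define $A_h=A$ outside $G$. At $x\in G$, let $A_h(x)$ be a realizable tensor with range
$${\rm span}\{\tau_1^h(x),\dots,\tau_N^h(x)\}.$$
It exists by (R) and Proposition 3.2. We take these tensors from a finite list independent of $w$ and $h$.

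Hence there is a constant $L$, independent of $w$ and $h$, with the following two properties. First, $|\tau^h(c)|^2_{A_h^\dagger}\le L|c|^2$ on $G$. Second, $|\sigma|^2_{A^{-1}}\le L|c|^2$ on $\Omega'$ for every convex combination $\sigma$ of $\tau^h(c)$ and $\Phi^\delta(c)$. We fix $w<\delta/4$ so small that $\overline{G'}\subset\Omega'$ and $(1+L)|G'|\le\delta$. Then $A_h$ is a realizable field of mass at most $m+\delta$.

In every periodic copy of $hQ_a$ whose closure lies in $G\cap T$, cut the corresponding copy of $hJ_a$ as a crack. Give it the gap
$$g(x)=\frac{h\,r_a}{|G\cap T|}\,\gamma_a(x/h).$$
Here $\gamma_a:J_a\to[0,1]$ is smooth, vanishes near the rim, and equals 1 on $J_a\cap R_{a1}$. Denote the union of the cracks by $J$, and the energy function of $(A_h,J,g)$ by $W_{\delta,h}$.

There is an admissible field $u_0$, compactly supported in the cracked cubes, with jump $-g\,t_1$ and with strain bounded uniformly in $h$. So $W_{\delta,h}(\xi)$ stays bounded as $h\to0$.

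**Step 5. Stresses that the wall can carry.** Let $\sigma\in L^2$ be divergence free in $\Omega'$, with $\sigma(x)\in{\rm range}\,A_h(x)$ on $G$. By (R), on $G$ we can write $\sigma=\sum_ap_a\tau_a^h$. Here $p_a$ vanishes off the rescaled network $a$, and $|p_a|\le{\rm const}\,|\sigma|$ uniformly in $h$. Put $q_{ai}=p_a\chi_{ai}(x/h)$. Equilibrium reads
$$\sum_{a,i}t_i\,\partial_{t_i}(s_{ai}q_{ai})=0 .$$
Near any point only the rods through that point contribute, and their directions are independent. So every term vanishes separately. Since $s_{ai}$ is nonzero and invariant along $t_i$,
$$\partial_{t_i}q_{ai}=0\quad\text{in }G.\tag{10}$$

In a cracked copy of $hQ_a$ we have $\sigma=-q\,t_1\otimes t_1$, where $q=q_{a1}$ does not depend on $x_1$. Let $u$ be $H^1$ off the cracks and compactly supported in $\Omega'$. Then
$$\int\sigma\cdot e(u)=\int_Jq\,(u^+-u^-)\cdot t_1 .\tag{11}$$
To see this, use cutoffs to split $u$ into a part without jumps, which contributes nothing, and parts supported in the cracked cubes. For the latter, integrate in $x_1$.

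Now consider an $L^2$-bounded sequence of such stresses $\sigma^h$, with $h\to0$. By two-scale compactness [1], there are a subsequence and functions $\bar p_a\in L^2(G\times\mathbf T)$ such that
$$\int_G p_a^h(x)\phi(x)\psi(x/h)\,dx\to\int_G\int_{\mathbf T}\bar p_a(x,y)\phi(x)\psi(y)\,dy\,dx$$
for all $\phi\in L^2(G)$ and $\psi\in L^\infty(\mathbf T)$. Test (10) with $h\phi(x)\psi(x/h)$, where $\phi,\psi$ are smooth and $\phi$ has compact support. In the limit, $\bar p_a(x,\cdot)$ is invariant along $t_i$ in $R_{ai}$.

In the ball of radius $\rho$ about $y_a$ this holds for all coordinate directions, so $\bar p_a(x,\cdot)$ equals a constant $c_a(x)$ there. Every line of direction $t_1$ in $R_{a1}$ meets this ball, and every line of direction $t_i$ in $R_{ai}$ meets $R_{a1}$. Thus $\bar p_a(x,\cdot)=c_a(x)$ on the whole network, and $q^h_{ai}\rightharpoonup c_a$ for *every* $i$.

By (10), all coordinate derivatives of $c_a$ vanish. Since $G$ is connected, $c_a$ is a constant. Consequently
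$$\sigma^h\rightharpoonup\Phi^\delta(c)\ \text{ on }G,\qquad\int_Jq^hg\to r\cdot c .\tag{12}$$
For the second limit, note that $h$ times the integral of $q^h$ over the cracks of network $a$ equals $b^{-1}$ times its integral over the cracked cubes. The latter quantity tends to $c_a|G\cap T|$, because $\int_{Q_a}\chi_{a1}=b$. The same computation shows that $c\ge0$ if $q^h\ge0$ on $J$.

**Step 6. The upper estimate.** Fix $\xi$. Let $z$ be the element of least $L^2$ norm in the closure of the convex set $\{A_h^{1/2}(e_\xi+e(u)):u\text{ admissible}\}$. Put $\sigma^h=A_h^{1/2}z$. Then, for all admissible $u$,
$$\int\sigma^h\cdot(e_\xi+e(u))\ \ge\ W_{\delta,h}(\xi)=\int|\sigma^h|^2_{A_h^\dagger}.\tag{13}$$
Since $A_h\le C_0$, the $\sigma^h$ are bounded in $L^2$.

Any element of $V$ can be added to $u$ in (13), so $\sigma^h\in\mathcal S$. We can also add any positive multiple of a field that opens a crack, so (11) gives $q^h\ge0$ on $J$. Taking $u=u_0$ yields
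$$W_{\delta,h}(\xi)\le2f(\sigma^h)\cdot\xi-2\int_Jq^hg-\int|\sigma^h|^2_{A_h^\dagger}.$$
Pass to a subsequence realizing the upper limit in $h$, and apply Step 5. We obtain $\sigma^\delta\in\mathcal S$ and $c^\delta\ge0$ such that $\sigma^\delta=\Phi^\delta(c^\delta)$ on $G$ and
$$0\le\limsup_hW_{\delta,h}(\xi)\le2f(\sigma^\delta)\cdot\xi-2r\cdot c^\delta-\int_{\Omega\setminus G}|\sigma^\delta|^2_{A^{-1}}-\int_G|\sigma^\delta|^2_{C_0^{-1}}.\tag{14}$$

The difference $\sigma^\delta-\Phi^\delta(c^\delta)$ is divergence free and vanishes near the boundary of each $\delta$-cube in $I$. Testing it with linear fields shows that its mean over each such cube is zero. Let $\Pi_\delta$ be the $L^2$ projector that averages over these cubes and sets a field to zero outside $I$. Then
$$\Pi_\delta\sigma^\delta=\Pi_\delta\Phi^\delta(c^\delta).\tag{15}$$

As $\delta\to0$, $\Pi_\delta$ tends strongly to the identity, so $\Pi_\delta\Phi_a^\delta\to\Phi_a$. By (8) and (15), $\sum_ac_a^\delta\le{\rm const}\,\|\sigma^\delta\|$ for small $\delta$. Inequality (14) now shows that $\sigma^\delta$ and $c^\delta$ are bounded.

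Along any subsequence on which $c^\delta\to c$, (15) gives $\sigma^\delta\rightharpoonup\Phi(c)$. Since $|G|\to0$, the fields $1_{\Omega\setminus G}\sigma^\delta$ have the same weak limit. Lower semicontinuity and (8) give
$$\limsup_\delta\,\limsup_hW_{\delta,h}(\xi)\le P(\xi).\tag{16}$$

**Step 7. The lower estimate.** Fix $\xi$ and $c\ge0$. Let $\phi:\Omega\to[0,1]$ be Lipschitz, equal to 1 on $G$ and to 0 outside $G'$. Consider the trial stress
$$\sigma=(1-\phi)\Phi^\delta(c)+\phi\,\tau^h(c).$$
It lies pointwise in the range of $A_h$ and tends weakly to $\Phi^\delta(c)$. By the choice of $w$,
$$\int|\sigma|^2_{A_h^\dagger}\le\|\Phi^\delta(c)\|^2+\delta|c|^2.$$

Let $u$ be admissible, with energy at most $W_{\delta,h}(\xi)+h$. Put $D^h=\tau^h(c)-\Phi^\delta(c)$ on $\Omega'$. Then
$$\int\sigma\cdot e(u)=\int\Phi^\delta(c)\cdot e((1-\phi)u)+\int\tau^h(c)\cdot e(\phi u)-\int D^h\cdot(\nabla\phi\odot u).$$
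The first term is zero, because $(1-\phi)u\in V$. By (11), (12) and non-penetration, the second is at least $-r\cdot c-o(1)$.

The third term tends to zero. Indeed, on each component $B$ of $\Omega\setminus\overline G$ we may subtract from $u$ any rigid motion $\varrho$, because $D^h$ is divergence free. For a cube, this is seen by testing with $(1-\phi)\varrho\,1_B$. For the shell, test with $\phi\varrho$ on $B$, extended inward by $\varrho$. Now $e(u)$ is bounded in $L^2(B)$, since $A_h=A>0$ there. By the theorems of Korn and Rellich, the fields $u-\varrho$ are precompact in $L^2(B)$ for suitable $\varrho$, while $D^h\rightharpoonup0$.

The energy of $u$ is at least $2\int\sigma\cdot(e_\xi+e(u))-\int|\sigma|^2_{A_h^\dagger}$. Therefore
$$\liminf_hW_{\delta,h}(\xi)\ge2f(\Phi^\delta(c))\cdot\xi-2r\cdot c-\|\Phi^\delta(c)\|^2-\delta|c|^2 .$$
Let $\delta\to0$ and maximize over $c$. Together with (8) and (16), this shows that a diagonal sequence $W_{\delta,h(\delta)}$ tends to $P$ on a countable dense set, and hence everywhere.

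By Proposition 3.1, $W_{\delta,h}$ is attainable with volume $m+\delta$. Its gaps are nonnegative multiples of the $r_a$. ■

**Proof of Theorem 1.1.** Necessity is Proposition 2.1. Assume (a) and (b), with $K=\lim K(\omega_n)$ and $\limsup|\omega_n|\le v$. Fix $\epsilon\in(0,1)$, and let $E$ be the tensor of a foam of solid fraction at most $\epsilon/2$.

Let $A$ equal $C_0$ on $\omega_n$ and $E$ elsewhere. Then $K_A\ge K(\omega_n)$ and $K_A\ge K_E>0$, so $K_A\ge(1-\epsilon)K(\omega_n)+\epsilon K_E$. For large $n$,
$$K_A>(1-\epsilon)K,\qquad\text{and }A\text{ has mass at most }v+\epsilon.\tag{17}$$
Thus $|\xi|^2_{K_A}-(1-\epsilon)W$ is strongly convex. By Propositions 2.2 and 4.1, $(1-\epsilon)W$ is attainable with volume $v+\epsilon$, with gaps of the required class. Let $\epsilon\to0$. ■

## 5 Explicit forms of the attainable laws

**Proof of Theorem 1.2.** Condition (b) is preserved when $K$ increases. So it suffices to show that every $K\in\mathcal K_\theta$ lies below some $C_\nu$ with $|\nu|\le\theta/(1-\theta)$, and that every such $C_\nu$ belongs to $\mathcal K_\theta$. Both facts are classical [2, 6], and we recall the arguments.

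Let $\chi$ be the indicator of the void, with mean $\pi_0=1-|\omega|>0$, and let $p\in\mathbf S^d$. For $e=\xi+e(u)$, $u\in V$,
$$\int(1-\chi)|e|^2_{C_0}\le\int|e|^2_{C_0}-2\int\chi\,p\cdot C_0e+\pi_0|p|^2_{C_0}=\int|e-\chi p|^2_{C_0}.$$
Minimize the right-hand side over $u$, one Fourier mode at a time. This gives
$$|\xi|^2_{K(\omega)}\le|\xi-\pi_0p|^2_{C_0}+\sum_{\kappa\ne0}|\hat\chi(\kappa)|^2\,|p|^2_{F(\kappa/|\kappa|)} .$$
Hence $K(\omega)\le C_\nu$, where $\nu=\pi_0^{-2}\sum_{\kappa\neq0}|\hat\chi(\kappa)|^2\delta_{\kappa/|\kappa|}$ has mass $|\omega|/(1-|\omega|)$. Weak compactness of measures extends the bound to limits.

For the converse we use the lamination formula of [6]. Layering a tensor $0\le A<C_0$, in proportion $\lambda$, with $C_0$ in direction $n$ produces the tensor $A'$ given by
$$\lambda(C_0-A')^{-1}=(C_0-A)^{-1}-(1-\lambda)\big(C_0^{-1}-C_0^{-1}F(n)C_0^{-1}\big).$$
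By (2), $(C_0-C_\nu)^{-1}=C_0^{-1}+C_0^{-1}F_\nu C_0^{-1}$. So this operation takes $C_\nu$ to $C_{\nu'}$, with $\nu'=(\nu+(1-\lambda)\delta_n)/\lambda$. It multiplies both the porosity and $1/(1+|\nu|)$ by $\lambda$.

Start from void and apply Proposition 3.1 repeatedly. For every $\nu$ supported on finitely many rational directions, $C_\nu$ is realizable with density $|\nu|/(1+|\nu|)$. Such measures are weakly dense among the measures of a given mass. ■

Condition (a) depends on the energy stored in the undeformed state. If interference fits are allowed and only the forces are observed, it disappears.

**Corollary 5.1** *Allow gaps of either sign. A map $\mathbf R^k\to\mathbf R^k$ is a pointwise limit of force–displacement laws of designs with $\limsup|\omega_n|\le v$ if and only if it equals $\frac12\nabla U$ for a convex function $U$ satisfying (b).*

**Proof.** By Proposition 2.1, energy functions have uniformly Lipschitz gradients. If the gradients converge, so do the functions $W_n-W_n(0)$. This gives necessity.

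For sufficiency, by (17) and a final passage to the limit, we may assume that $K>0$ and that $|\xi|_K^2-U$ is strongly convex. Then (4) holds for $U$, with the finite convex function $\psi(\eta)=\sup_\zeta\{U(\eta+\zeta)-|\zeta|_K^2\}$. For $t>0$ put
$$W_t(\xi)=\min_\eta\Big\{|\xi-\eta|_K^2+\Big(t+\frac{\psi(\eta)}{2t}\Big)_+^2\Big\}.$$
The square root of the expression in braces is jointly convex, so $W_t$ satisfies (a). It satisfies (b) because $|\xi|^2_K-W_t$ is a supremum of affine functions.

The function $(t+\psi/2t)_+^2-t^2$ is at least $\psi$ and tends to $\psi$ as $t\to\infty$. Hence $W_t-t^2\to U$. Convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients. ■

In the following examples $C=C_\nu>0$ is a sequential laminate of solid fraction $\theta$. For a closed convex set $\mathcal C\subset\mathbf S^d$ containing $0$, put
$$U_{\mathcal C}(\xi)=\max_{\sigma\in\mathcal C}\big\{2\sigma\cdot\xi-|\sigma|^2_{C^{-1}}\big\}.$$
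This law coincides with that of the laminate while $C\xi\in\mathcal C$, and its stress never leaves $\mathcal C$. It satisfies (b), since $|\xi|_C^2-U_{\mathcal C}$ is the squared $C^{-1}$-distance from $C\xi$ to $\mathcal C$.

**Example I. An arbitrary cone of stresses.** If $\mathcal C$ is a cone, $\sqrt{U_{\mathcal C}}$ is the $C$-distance from $\xi$ to the polar cone. So $U_{\mathcal C}$ is attainable with zero gaps and solid fraction $\theta$. Take, for instance, the cone of positive semidefinite stresses. Contacts, which resist only compression, then produce in the limit a material that carries no compression and keeps the full stiffness of the laminate in tension.

**Example II. An arbitrary yield surface.** If $\mathcal C\ne\{0\}$ is bounded, $U_{\mathcal C}$ is the Hencky law with elastic range $\mathcal C$. By Corollary 5.1, its stress–strain law is a limit of laws of designs with interference fits, at solid fraction $\theta$. Such fits are indispensable. With $g\ge0$, conditions (a) and $W(0)=0$ force $W(t\xi)/t^2$ to be nondecreasing in $t>0$.

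## 6 Computational issues

**The weight of a law.** Let $W$ satisfy (a) and have a Lipschitz gradient. Write its tangent stiffness, where it exists, as
$$H(\xi)=\tfrac12\nabla^2W(\xi)=Q(\xi)Q(\xi)^T.$$
Condition (b) says that one matrix $K\in\mathcal K_v$ satisfies
$$\begin{pmatrix}I&Q(\xi)^T\\Q(\xi)&K\end{pmatrix}\ge0\quad\text{for all such }\xi .$$
This is the matrix inequality of obstacle-free robust design [3, Example III]. It states that $\sup_\zeta\{2f\cdot\zeta-|\zeta|_K^2\}\le1$ for all loads $f$ in the ellipsoid $\{Q(\xi)u:|u|\le1\}$. Thus *the least volume needed to attain the nonlinear law $W$ equals the optimal volume of an obstacle-free robust design problem*, whose set of loads is the union of these ellipsoids.

**A Semidefinite program for materials.** Let $d\in\{2,3\}$, and let the solid be isotropic, with Lamé constants $\lambda_0,\mu_0$. Minimizing in (2) gives
$$|\xi|^2_{F(n)}=2\mu_0\big(|\xi|^2-2|\xi n|^2+(n\cdot\xi n)^2\big)+\frac{2\mu_0\lambda_0}{2\mu_0+\lambda_0}({\rm Tr}\,\xi-n\cdot\xi n)^2 .$$
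On the unit sphere this coincides with a quartic form in $n$. So $F_\nu=\mathcal F(y)$ is a linear function of the moment tensor $y=\int n^{\otimes4}d\nu$, and $|\nu|=\sum_{i,j}y_{iijj}$.

By Hilbert's theorem, nonnegative quartic forms in at most three variables are sums of squares. By duality, a fully symmetric tensor $y$ is a moment tensor exactly when it is positive semidefinite as a form on $\mathbf S^d$ (see also [7]). Theorems 1.1 and 1.2, together with (2), now give the following.

**Corollary 6.1** *Let the solid be isotropic and $d\in\{2,3\}$. Let $W$ satisfy (a) and be continuously differentiable and piecewise quadratic, with tangent tensors $H_1,\dots,H_p$. Consider the program, in a fully symmetric fourth-order tensor $y$,*
$$\begin{array}{ll}\text{minimize}&\sum_{i,j}y_{iijj}\\[2pt] \text{s.t.}&\begin{pmatrix}C_0-H_l&C_0\\C_0&C_0+\mathcal F(y)\end{pmatrix}\ge0,\quad l=1,\dots,p;\\[8pt]&y\ge0\ \text{ as a form on }\mathbf S^d.\end{array}$$
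*If it is feasible, with optimal value $s$, then the least solid fraction with which $W$ is attainable is $s/(1+s)$. Otherwise $W$ is attainable with no solid fraction below 1.*

The program has 5 variables in the plane and 15 in space.

**Recovering the design.** Section 4 constructs a sequence of designs, but we have not estimated the grid size needed for a given accuracy. The designs have many length scales, and all results belong to the linearized theory, in which buckling, friction and strength limits play no part.
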